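# Time-Uniform Calibration and Invariant Sets for High-Dimensional Gaussian Process State Space Models with Contracting Mean Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the transition function of a Gaussian process state space model is drawn once, the state depends on it, and the model error at the current state need not have its predicted Gaussian distribution. We prove that in large dimension $n$, each Lipschitz statistic of the errors over a fixed window has its Gaussian value, uniformly over an infinite horizon and with exponentially small failure probability. We assume that the coordinates share a kernel that is mean-square Lipschitz at length scale $\sqrt n$, that the noise is Gaussian and nondegenerate, and that the closed-loop mean dynamics contract. The kernel and the nonlinear mean need no further structure, and there is no small-gain condition. This gives invariance certificates based on the uninflated pointwise variance, and a semidefinite program for controller design. The constants are not explicit.

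## I. Introduction

Gaussian Process State Space Models (GPSSMs) describe unknown dynamics by a distribution over transition functions [2]. Their main attraction for safe control is that they report a variance at every state and input. Griffioen, Zhong, Arcak, Zamani, and Caccamo [1] use a bound on this variance to design a controller and a set that contains the state with probability $p$ at every time. Their method extends a correspondence between robust and probabilistic invariance for linear systems [3].

The analysis in [1] takes the model error to have zero mean and the predicted covariance given the current state. This holds if the error is redrawn at each step. A physical system, however, has one transition function. Its state depends on that function and may settle where the error is unusually large. The difference between the two models is well documented [4]–[7].

Guarantees for a fixed function usually bound the error uniformly over the state space [8] or propagate sampled functions with Lipschitz estimates [9]. Uniform bounds inflate the variance by a factor that depends on the kernel, and Lipschitz estimates grow with the horizon unless the sampled dynamics contract. In contrast, dynamical mean-field theory predicts that no inflation is needed in high dimension, even for chaotic dynamics [10], [11]. The rigorous results of this kind in [12]–[15] fix the horizon before the dimension grows. They do not exclude a rare trap that the state reaches after a very long time, so they cannot certify invariance.

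In this paper, we exclude such traps. Suppose that the coordinates share a mean-square Lipschitz kernel, the noise is nondegenerate, and the closed-loop *mean* contracts. Then, in high dimension, the Gaussian prediction holds at all times (Theorem 1). The sampled dynamics may be strongly expanding. The kernel may be a posterior kernel for any amount of data, and the mean may couple all coordinates nonlinearly. A supervisor who knows the sampled function may also switch at every step among $e^{cn}$ controllers with a common contraction norm, for a small $c>0$. To our knowledge, no published result gives this conclusion, even for a linear mean and a squared exponential kernel.

The proof shows that the noise-averaged trajectory can be reconstructed from a noisy copy of a piece of itself, and that anything reconstructible in this way is statistically typical. Several ingredients are adapted from earlier work: Gaussian conditioning on adaptive queries [16], control of selection bias by information [17], the increment argument of regularity lemmas [18], and the passage from summability to uniform stability [19]. Our volume estimate is related to first-moment counts of equilibria [20], [21].

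Section II states the model, and Section III proves the main theorem. Section IV derives invariant sets and controllers. Section V gives examples that delimit the results, and Section VI concludes.

**Notation.** For $x\in\mathbb R^n$, let $|x|\triangleq\|x\|_2/\sqrt n$. Tuples of such vectors carry the maximum of these norms, and Lipschitz constants and distances refer to these norms. We write $\mathcal E(0,S)\triangleq\{S^{1/2}v:\|v\|_2\le1\}$ and use $\oplus$ for the Minkowski sum. For an array $P\succeq0$, $\Gamma_P=(\Gamma_t)$ is a centered Gaussian family in $\mathbb R^n$ with $\mathbb E[\Gamma_t\Gamma_s^T]=P_{ts}I_n$, independent of everything else. The families $\Gamma$ and $\Gamma'$ have $P=I$. The array of inner products of a family $\varphi$ is $\operatorname{Gram}\varphi$.

## II. Gaussian Process State Space Models

### A. Prior and Posterior Models

Consider the system
$$x_{k+1}=g(x_k,u_k)+Q^{1/2}\xi_k,\qquad g=\mu+Df,$$
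where the $\xi_k$ are independent $\mathcal N(0,I_n)$ vectors, $\mu$ is a known function, and $D\in\mathbb R^{n\times n}$. The components of $f$ are $n$ independent centered Gaussian processes with a common kernel $\kappa$. The function $f$ is drawn once. The predicted error covariance at a point $z$ is $\Sigma(z)\triangleq\kappa(z,z)DD^T$.

The prior in [1] has this form, with $\mu=Ax+Bu$ and diagonal $\bar K\triangleq DD^T$, when its kernels agree up to scale. If $Q$ is also a multiple of $\bar K$, then the posterior given any data set has this form as well, with $\mu$ the posterior mean and $\kappa$ the posterior kernel.

### B. Closed-Loop Model

Let $\pi_i$, $i\in\mathcal I$, be finitely many feedback laws, and let $u_k=\pi_{i_k}(x_k)$. We call $i_k$ the mode. We identify $z=(i,x)$ with $(x,\pi_i(x))$ and set $h_i(x)\triangleq\mu(x,\pi_i(x))$. Then
$$x_{k+1}=h_{i_k}(x_k)+D\gamma_k+Q^{1/2}\xi_k,\qquad \gamma_k\triangleq f(z_k),\quad z_k\triangleq(i_k,x_k).\tag{1}$$
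From now on we allow any maps $h_i$ and any kernel on $\mathcal I\times\mathbb R^n$.

Information is described by a filtration $(\mathcal F_k)$. Both $f$ and $x_0$ are $\mathcal F_0$-measurable, and $i_k$ is $\mathcal F_k$-measurable. The noise $\xi_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Thus the initial state and the modes may be chosen with full knowledge of $f$.

**Assumption 1.** There are $b\ge1$ and $\theta\in(0,1)$ such that:

- (a) $\kappa(z,z)\le1$ and $\operatorname{Var}[f_1(i,x)-f_1(i,x')]\le b^2|x-x'|^2$.
- (b) $\|D\|\le b$ and $b^{-2}I\preceq Q\preceq b^2I$.
- (c) All $h_i$ are $\theta$-Lipschitz in one norm $\|\cdot\|_*$ with $|x|\le\|x\|_*\le b|x|$.
- (d) $|h_i(0)|\le b$ and $|x_0|\le b$.

For Lipschitz feedback laws, part (a) covers squared exponential, rational quadratic, and Matérn kernels of smoothness greater than one, with length scale of order $\sqrt n$. This is the order of the distance between typical states. Conditioning reduces variances, so every posterior inherits (a). We use a continuous version of $f$.

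### C. Problem Formulation

Fix a window length $q$ and a 1-Lipschitz function $F:(\mathbb R^n)^{2q}\to\mathbb R$. Let $\mathbf K_k\triangleq[\kappa(z_t,z_s)]_{k\le t,s<k+q}$ and $\bar F(P)\triangleq\mathbb EF(\Gamma_P,\Gamma')$. The *calibration error*
$$\Delta_k\triangleq F\big((\gamma_t)_{k\le t<k+q},(\xi_t)_{k\le t<k+q}\big)-\bar F(\mathbf K_k)$$
compares the errors along the trajectory with what the model predicts at points chosen in advance. For example, $q=1$ and $F=|\gamma|$ give $\Delta_k=|f(z_k)|-\kappa(z_k,z_k)^{1/2}+o(1)$.

**Problem 1.** Bound $\Delta_k$ uniformly in $k$. Given $X=\{x:\beta_j^Tx\le1\ \forall j\}$ and $U=\{u:\zeta_j^Tu\le1\ \forall j\}$, use this bound to find a controller for which $\Pr(x_k\in X,\ u_k\in U)$ is close to one at every $k\ge0$.

## III. Time-Uniform Calibration

### A. Main Result

**Theorem 1.** For every $b,\theta,q$ and $\varepsilon>0$ there are $c>0$ and $T$ with the following property. If Assumption 1 holds, $n\ge T$, $|\mathcal I|\le e^{cn}$, and $F$ is 1-Lipschitz, then
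$$\mathbb E\Big[\sup_{k\ge T}\Pr\big(|\Delta_k|>\varepsilon\mid\mathcal F_0\big)\Big]\le e^{-cn}.\tag{2}$$
If $x_0$ is non-random, the supremum may be taken over all $k\ge0$.

For a single controller, contraction makes $x_k$ nearly a Lipschitz function of the last few errors and noises. The theorem then says that the state behaves like that of the mean system driven by Gaussian errors with temporal covariance $\mathbf K$. This is the self-consistency relation of dynamical mean-field theory. We do not need this relation to have a unique solution.

Constants in $O(\cdot)$ depend only on $b$ and $\theta$. We use Gaussian concentration and isoperimetry and the inequalities of Chevet and Dudley [22], [23]. We also use the variance bounds [23], [24]
$$\|\mathbb E\nabla Y\|_F^2\le\mathbb E\|Y-\mathbb EY\|_2^2\le\mathbb E\|\nabla Y\|_F^2,\tag{3}$$
which hold for any vector-valued Lipschitz function $Y$ of a standard Gaussian vector.

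### B. Three Preliminary Lemmas

**Lemma 1.** Let Assumption 1 hold and $|\mathcal I|\le e^n$.

- (i) With probability at least $1-e^{-n}$, $|f(i,x)|=O(\sqrt{\log(2+|x|)})$ for all $(i,x)$.
- (ii) For $R',\varepsilon'>0$ there is $\delta'=\delta'(b,R',\varepsilon')>0$ such that, with probability at least $1-e^{-n}$, $|f(i,x)-f(i,x')|\le\varepsilon'$ whenever $|x|,|x'|\le R'$ and $|x-x'|\le\delta'$.
- (iii) There is $R=R(b,\theta)$ with $\mathbb E\sup_k\Pr(|x_k|>R\mid\mathcal F_0)\le2e^{-n/2}$.

*Proof.* Let $Y$ be a centered Gaussian field with $n$ i.i.d. components of standard deviation at most $\nu$. Chevet's inequality and concentration give
$$\Pr\big(\sup|Y|>n^{-1/2}\,\mathbb E\sup Y_1+(1+\lambda)\nu\big)\le e^{-n\lambda^2/2}.$$
In the canonical metric of $f_1(i,\cdot)$, the ball $|x|\le R'$ has $u$-covering number at most $(1+2bR'/u)^n$. By Dudley's inequality, $n^{-1/2}\mathbb E\sup Y_1=O(\sqrt{\log(2+R')})$ for $Y=f(i,\cdot)$ on this ball. Taking $R'=2^j$ and $\lambda^2=2(j+3)$ and summing over $i$ and $j\ge0$ proves (i). For the field of increments in (ii), both $\nu\le b\delta'$ and the normalized Dudley integral tend to zero with $\delta'$. This proves (ii).

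On the event in (i), $\|x_{k+1}\|_*\le\theta'\|x_k\|_*+O(1+|\xi_k|)$ with $\theta'=(1+\theta)/2$. The sum $\sum_j\theta'^j|\xi_{k-1-j}|$ exceeds $2/(1-\theta')$ with probability at most $e^{-n/2}$, which gives (iii). ∎

Next, let $W$ have $n$ rows, at least $N$ columns, and independent $\mathcal N(0,1)$ entries. Given an input $y$ in a Euclidean space, choose *queries* $\psi_1,\dots,\psi_N$, each a measurable function of $y$ and of the earlier *answers* $W\psi_l$. Let $o_1,\dots,o_N$ be their Gram–Schmidt vectors, with a new unit vector chosen measurably whenever a query adds no direction. The *innovation matrix* is $\Theta(y)\triangleq W[o_1\cdots o_N]$. Its range contains all the answers.

**Lemma 2.** Let $Y$ be a random input and $\mathcal A$ an event with $\Pr(\mathcal A,\,Y\in dy\mid W)\le\varrho\,dy$. For every measurable set $\mathcal B$,
$$\Pr\big(\mathcal A,\ (Y,\Theta(Y))\in\mathcal B\big)\le\varrho\;\mathbb E\operatorname{vol}\{y:(y,\Gamma)\in\mathcal B\}.$$

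*Proof.* Fix $y$. The first $j-1$ columns of $\Theta(y)$ determine $o_j$. Given these columns, $W$ is still standard Gaussian on the orthogonal complement of $o_1,\dots,o_{j-1}$. By induction, $\Theta(y)$ has the law of $\Gamma$. The probability in question is at most $\varrho\int\Pr((y,\Theta(y))\in\mathcal B)\,dy$, and Fubini's theorem completes the proof. ∎

The last lemma concerns symmetric arrays indexed by times $t,s\le0$.

**Lemma 3.** Let $\mathcal M(G)_{ts}=\sum_{u<t,\,v<s}m_{tsuv}G_{uv}$ preserve positive semidefiniteness of bounded arrays, with $|m_{tsuv}|\le b_1^2\theta^{t-u+s-v}$. Suppose that $C\succeq\mathcal M(C+\sigma^2I)$ for some $\sigma>0$ and some $C\succeq0$ with $C_{tt}\le1$. Then there is $\delta_0=\delta_0(b_1,\theta,\sigma)>0$ such that $G=0$ whenever
$$0\preceq G\preceq\mathcal M(G)+E,\qquad\nu^2\triangleq\sup_tG_{tt}<\infty,\qquad\sup_{t,s}|E_{ts}|\le\delta_0\nu^2.$$

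*Proof.* Fix $t$ and let $\alpha_d\triangleq\mathcal M^d(I)_{tt}$. Iterating the hypothesis on $C$ gives $\sum_{d\ge1}\alpha_d\le\sigma^{-2}$.

We can write $\mathcal M^d(G)_{tt}=\sum_{u,v<t}a_{uv}G_{uv}$, where $a\succeq0$ has trace $\alpha_d$. Summing the coefficient bound over the intermediate times gives $\sqrt{a_{uu}}\le b_2^d\theta^{(t-u)/2}$ with $b_2=b_1/(1-\sqrt\theta)$. Choose an integer $\ell\ge1$ with $b_2\theta^{\ell/2}\le1/2$. Applying Cauchy–Schwarz to the terms with $t-u\le\ell d$ yields
$$\mathcal M^d(G)_{tt}\le\nu^2\Big(\sum_u\sqrt{a_{uu}}\Big)^2\le\nu^2\Big(\sqrt{\ell d\alpha_d}+\frac{2^{-d}}{1-\sqrt\theta}\Big)^2.$$
Choose $d_0\ge1$ with $2^{-d_0}\le(1-\sqrt\theta)/4$, and then $d_1$ with $\sum_{d=d_0}^{d_1}(16\ell d)^{-1}>\sigma^{-2}$. Neither depends on $t$. Some $d\in[d_0,d_1]$ has $\ell d\alpha_d\le1/16$, and hence $\mathcal M^d(G)_{tt}\le\nu^2/4$.

Finally, $G\preceq\mathcal M^d(G)+\sum_{j<d}\mathcal M^j(E)$. The entries of the sum are at most $\delta_0\nu^2\sum_{j<d_1}(b_1/(1-\theta))^{2j}$, which is at most $\nu^2/4$ for small $\delta_0$. Thus $G_{tt}\le\nu^2/2$ for every $t$, so $\nu=0$. ∎

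### C. A Limit of Counterexamples

Suppose that the first claim of Theorem 1 fails for some $b,\theta,q,\varepsilon$. Taking $c=1/j$ and $T=j$ gives a sequence of systems, which we index by their dimensions $n\to\infty$, with $\log|\mathcal I|=o(n)$. Let $k\ge j$ be the first time that attains half the supremum in (2). This time is $\mathcal F_0$-measurable, and
$$\Pr(|\Delta_k|>\varepsilon)\ge e^{-o(n)}.\tag{4}$$
Shift time so that the window is $\{1-q,\dots,0\}$, and write $\Delta$ for its calibration error. Extend the modes arbitrarily to all earlier times, and normalize $F(0)=0$. We say that an event holds *with overwhelming probability* if it fails with probability at most $e^{-c'n}$ for some $c'>0$ and all large $n$.

The Karhunen–Loève series of $f$ converges locally uniformly almost surely [23]. Truncate it, keeping the same initial state, modes, and noise. This preserves Assumption 1 and, by Fatou's lemma, preserves (4) if enough terms are kept. We may therefore assume
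$$f(z)=W\Phi(z),\qquad\langle\Phi(z),\Phi(z')\rangle=\kappa(z,z'),$$
where $W$ is a finite standard Gaussian matrix.

Append to $W$, as further columns, the noises $\xi_t$ and new independent $\mathcal N(0,I_n)$ vectors $\xi^a_t$ and $\omega_j$ ($a,j\ge1$). Finitely supported vectors on which $W$ acts are called *features* and carry the Euclidean norm $\|\cdot\|$. Each appended column is the image of a unit feature.

*Replica* $a$ follows the true trajectory up to time $-a$. It then follows (1) with the same modes and with noise $\xi^a_t$. We write $\varphi^a_t\triangleq\Phi(i_t,x^a_t)$, $\gamma^a_t\triangleq W\varphi^a_t$, and $\Delta^a$ for its features, errors, and calibration error. For $t<-a$ we let $\xi^a_t$ mean $\xi_t$.

We need a countable supply of maps. A *formula* is a finite expression built from:

- the maps $F$, $D$, $Q^{1/2}$, $h_{i_t}$, and $\Phi(i_t,\cdot)$;
- norms, minima, rational constants, and rational linear combinations;
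- the averages $Y\mapsto\mathbb EY(\cdot,\Gamma)$ and, for feature-valued $Y$, $Y\mapsto\mathbb E[Y(\cdot,\Gamma)\Gamma^T]Q^{-1/2}D$, over one standard Gaussian vector.

The last average is measured in Frobenius norm and preserves Lipschitz continuity by Bessel's inequality. So the Lipschitz constant of a formula, and its value at zero, are bounded independently of $n$ and the modes. A formula involves finitely many modes, which have $e^{o(n)}$ possible values. Hence an estimate that holds with overwhelming probability, uniformly over fixed modes, also holds for the realized modes.

A uniformly Lipschitz map of finitely many arguments is *tame* if formulas approximate it arbitrarily well, uniformly on bounded sets, for all large $n$. This allows real coefficients, Gaussian averages with any covariance, and inner products of bounded formulas.

A *program* is a finite sequence of formula evaluations and queries to $W$. It may use the unit features of specified appended columns. A vector or feature is *generated* if it is computed by a program whose input is some $x_r$ and which uses no column $\xi_t$ with $t<r$. The trajectory and its replicas are generated, and finitely many generated objects can be computed by one program.

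A *test of level* $\rho>0$ is given by rationals $\rho,\varepsilon'>0$ and a real formula $H$. It is the set of matrices $\Theta\in\mathbb R^{n\times N}$ with $H(\Theta\Omega)>\varepsilon'$ for some $\Omega$ with orthonormal columns. We declare it empty for those $n$ and modes for which $\Pr(H(\Gamma)>0)>e^{-\rho n}$. A finite net over $\Omega$ and the tail bound for $\|\Gamma\|$ show that a test has Gaussian measure at most $e^{-\rho n+o(n)}$.

**Lemma 4.** There are constants $\rho_0$ and $b_3$ such that each of the following countably many events holds with overwhelming probability. Here $\eta\in(0,1)$ and $\tau,R'>0$ are rational.

- (E1) $|x_t|\le R$ and $\big||\omega_j|-1\big|\le\eta$.
- (E2) $|\Delta^a-\Delta|\le\eta$, for $a\ge q$.
- (E3) For a given generating program and a given test of level greater than $\rho_0$, the innovation matrix lies outside the test and has $\|\Theta\|\le b_3\sqrt n$.
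- (E4) Let $\hat y_j$, $j\in\mathcal J$, be finitely many vectors generated without any column $\omega$. Run a program that does not use the columns $\omega_j$, $j\in\mathcal J$, on the inputs $Y_j=\hat y_j+\tau\omega_j$. For a given test of level greater than $3|\mathcal J|\eta$, the matrix $\Theta$ lies outside the test whenever
$$|\hat y_j|\le R',\quad\big||\omega_j|-1\big|\le\eta,\quad\operatorname{dist}(\hat y_j,\operatorname{range}\Theta)\le\eta\tau\qquad\forall j\in\mathcal J.\tag{5}$$

*Proof.* (E1) follows from Lemma 1(iii) and concentration.

For (E2), condition on $f$ and $x_{-a}$, and fix the later modes. By Lemma 1, with overwhelming probability the following holds for some $\delta'>0$ independent of $n$. If the later noises have norm at most 3, moving them by $\delta'$ changes the calibration error by at most $\eta/2$. By Gaussian isoperimetry, the calibration error is then within $\eta/2$ of its median with overwhelming probability. This applies both to the true noise and to that of the replica.

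For (E3), the density of $x_r$ given the columns used is at most $(b^2/2\pi)^{n/2}$, because $\xi_{r-1}$ is independent of these columns and of $\mathcal F_{r-1}$ jointly. The ball $|x|\le R$ has volume at most $(2\pi eR^2)^{n/2}$. By Lemma 2, on $\{|x_r|\le R\}$ the law of $\Theta$ is at most $e^{\rho_0n}$ times the Gaussian law, where $\rho_0=\log(\sqrt e\,bR)$. Both claims follow, with constants that do not depend on the program.

For (E4), we compare density and volume more precisely. On $\{|\omega_j|\ge1-\eta\}$, the conditional density of $Y_j$ is at most
$$(2\pi\tau^2)^{-n/2}e^{-n(1-\eta)^2/2}.$$
Under (5), $Y_j$ is bounded and lies within $(1+2\eta)\tau$ of $\operatorname{range}\Theta$, whose dimension is at most $N$. Given $\Theta$, the set of such points has volume at most
$$e^{o(n)}\big(2\pi e(1+2\eta)^2\tau^2\big)^{n/2}.$$
The product of the two bounds is at most $e^{3\eta n+o(n)}$. By Lemma 2, the probability that (5) holds and $\Theta$ lies in a test of level $\rho$ is at most $e^{(3|\mathcal J|\eta-\rho)n+o(n)}$. ∎

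By (4) and a diagonal argument, we can pick one sample point for each $n$ at which $|\Delta|>\varepsilon$, in such a way that each event of Lemma 4 holds for all large $n$. Along these points every generated object is bounded. Pass to a subsequence on which every real formula, evaluated at generated objects, converges.

Completing the generated vectors and features under the limiting norms gives Hilbert spaces $\mathcal V$ and $\mathcal K$. By (E3), $W$ induces a linear operator $W:\mathcal K\to\mathcal V$ of norm at most $b_3$. Tame maps act on these spaces by continuity. An expression such as $\mathbb EH(y,\Gamma_P)$ denotes the tame map obtained by averaging in dimension $n$, evaluated at $y$. By (3), the mean and the root mean square of a nonnegative Lipschitz function of $\Gamma_P$ have the same limit.

**Definition 1.** A closed subspace $\mathcal S\subseteq\mathcal K$ has *cost at most* $\rho$ if the following holds. Let $\psi$ be a finite orthonormal family in $\mathcal S$, and let $H$ be a real tame map with $\Pr(H(\Gamma)>0)\le e^{-\rho'n}$ for some $\rho'>\rho$ and all large $n$. Then $H(W\psi)\le0$.

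Suppose that $\psi$ and $H$ violate this condition. Replace $H$ by a formula slightly below it on a large ball, and orthonormalize generated approximations of $\psi$. This gives a rational $\rho''>\rho$ with the following property.

(★) If the queries of a program are generated and include close enough approximations of $\psi$, then its innovation matrix lies in a fixed test of level $\rho''$ for all large $n$.

By (E3), $\mathcal K$ therefore has cost at most $\rho_0$.

### D. Regular Subspaces

Finite cost means that $W$ can be atypical in only a few directions. The next definition and lemma make this precise.

**Definition 2.** Let $\mathcal S\subseteq\mathcal K'\subseteq\mathcal K$ be closed subspaces. We call $\mathcal S$ *$\delta$-regular in* $\mathcal K'$ if
$$\big|H(W\chi,We)-\mathbb EH(W\chi,\Gamma_{\operatorname{Gram}e})\big|\le\delta\max_j\|e_j\|\tag{6}$$
for all finite families $\chi$ in $\mathcal S$ and $e$ in $\mathcal K'\cap\mathcal S^\perp$, and all real tame $H$ that are 1-Lipschitz in the second group of arguments.

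**Lemma 5.** For every $\mathcal K'$ and $\delta>0$ there are a finite family $\psi$ in $\mathcal K'$ and $\eta_0>0$ such that every closed subspace $\mathcal S\subseteq\mathcal K'$ with $\max_j\operatorname{dist}(\psi_j,\mathcal S)\le\eta_0$ is $\delta$-regular in $\mathcal K'$.

*Proof.* A *chain* is a list of triples $(\chi^l,e^l,H^l)$, $l\le N$, with families in $\mathcal K'$ and maps as in Definition 2. We require that each triple violates (6), and that $e^l$ is orthogonal to $\chi^l$ and to all earlier families. Changing the sign of $H^l$ if necessary, we take the difference in (6) to be positive.

Let $\psi$ be an orthonormal basis of the span of a chain. Let $H(W\psi)>0$ be the minimum over $l$ of that difference minus $\delta\max_j\|e^l_j\|$. Now replace $W\psi$ by $\Gamma$. The vectors corresponding to $e^l$ become independent of those corresponding to $\chi^l$ and to the earlier families. By concentration, the $l$th violation has conditional probability at most $e^{-\delta^2n/2}$. Hence $\Pr(H(\Gamma)>0)\le e^{-N\delta^2n/2}$, which forces $N\le2\rho_0/\delta^2$.

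Take a longest chain, possibly empty, with basis $\psi$. If $\eta_0$ is small, $\mathcal S$ contains an orthonormal family $\psi'$ so close to $\psi$ that $H(W\psi')>0$. The isometry $\psi\mapsto\psi'$ carries the chain to a chain of the same length inside $\mathcal S$. A violation of (6) for $\mathcal S$ would extend it, which is impossible. ∎

### E. The Mean Trajectory

Given sequences $\gamma$ and $\xi$, run the recursion in (1) from the infinite past with these inputs, and let $\Lambda_t(\gamma,\xi)$ be the resulting feature at time $t$. By contraction, with $b_1=b^3/\theta$,
$$\|\Lambda_t(\gamma,\xi)-\Lambda_t(\gamma',\xi')\|\le b_1\sum_{u<t}\theta^{t-u}\big(|\gamma_u-\gamma'_u|+|\xi_u-\xi'_u|\big).\tag{7}$$
In the limit spaces, $\varphi^a_t=\Lambda_t(\gamma^a,\xi^a)$. For a bounded array $P\succeq0$, let
$$\Lambda^P_t(y)\triangleq\mathbb E\Lambda_t(y+\Gamma_P,\Gamma').$$

By (7), setting all but the last $\ell$ inputs to zero changes these maps by an amount that vanishes as $\ell\to\infty$. This is uniform in $n$, and holds both for bounded inputs and in mean square for Gaussian ones. The truncated maps are tame. We can therefore apply (3) and (6) to the full maps by letting $\ell\to\infty$.

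Pass to a subsequence of replicas along which each $\varphi^a_t$ converges weakly to some $\bar\varphi_t\in\mathcal K$, and $\operatorname{Gram}(\varphi^a-\bar\varphi)$ converges entrywise to some $C$. Then $C\succeq0$, $C_{tt}\le1$, and $\operatorname{Gram}\varphi^a\to\operatorname{Gram}\bar\varphi+C$. Set $y_t\triangleq W\bar\varphi_t$. Since $\bar\varphi_t$ lies in the closed span of the $\varphi^a_t$, each $y_t$ is a limit of vectors generated without any column $\omega$.

**Lemma 6.** We have
$$\bar\varphi_t=\Lambda^C_t(y),\qquad C=\mathbb E\operatorname{Gram}\big(\Lambda(y+\Gamma_C,\Gamma')-\Lambda^C(y)\big).\tag{8}$$
Moreover, with all sequences and arrays restricted to the window,
$$\big|\mathbb EF(y+\Gamma_C,\Gamma')-\bar F(\operatorname{Gram}\bar\varphi+C)\big|\ge\varepsilon.\tag{9}$$

*Proof.* We claim that, for every real tame $H$ and every fixed finite family $\chi$ in $\mathcal K$,
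$$\lim_aH(W\chi,\gamma^a,\xi^a)=\mathbb EH(W\chi,y+\Gamma_C,\Gamma').\tag{10}$$
Apply Lemma 5 with $\mathcal K'=\mathcal K$. Let $\mathcal S$ be spanned by $\psi$, $\chi$, and the finitely many $\bar\varphi_t$ involved. The features $\varphi^a_t-\bar\varphi_t$ and the unit features of the $\xi^a_t$ tend weakly to zero, so their projections on the finite-dimensional space $\mathcal S$ tend to zero. Their Gram matrix tends to $\operatorname{BlkDiag}(C,I)$. Now (6) gives (10) up to a multiple of $\delta$, and $\delta$ is arbitrary.

By (E2), every replica with $a\ge q$ has limiting calibration error of size at least $\varepsilon$. Thus (10) with $H=F$ gives (9).

Let $\tilde C$ be the expected Gram array in (8). Applying (10) to norms of sums and differences gives
$$\tilde C=\lim_a\operatorname{Gram}\big(\varphi^a-\Lambda^C(y)\big)=C+\operatorname{Gram}\big(\bar\varphi-\Lambda^C(y)\big).$$
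Next apply (10) to $\|\varphi^a_t-\varphi^{a'}_t\|$, first as $a'\to\infty$ and then as $a\to\infty$. This gives $2C_{tt}=2\tilde C_{tt}$. Hence $\bar\varphi=\Lambda^C(y)$ and $C=\tilde C$. ∎

Let $J_{tu}(y')$ be the Jacobian of $\Lambda^C_t$ with respect to $y'_u$. Since $\Lambda_t$ depends on $(\gamma_u,\xi_u)$ only through $D\gamma_u+Q^{1/2}\xi_u$, Gaussian integration by parts gives
$$J_{tu}(y')=\mathbb E\big[\Lambda_t(y'+\Gamma_C,\Gamma')\,\Gamma_u'^T\big]Q^{-1/2}D.$$
By (7), each of its $n$ columns has norm at most $b_1\theta^{t-u}/\sqrt n$, so $\|J_{tu}\|_F\le b_1\theta^{t-u}$. By Bessel's inequality, $J_{tu}$ satisfies the Lipschitz bound (7) in Frobenius norm, with an extra factor $b^2$. Define
$$\mathcal M_{y'}(G)_{ts}\triangleq\sum_{u<t,\,v<s}m_{tsuv}(y')\,G_{uv},\qquad m_{tsuv}\triangleq\operatorname{tr}(J_{tu}^TJ_{sv}).$$
This is the expected Gram array of the linearized response to $\Gamma_G$, so $\mathcal M_{y'}$ preserves positive semidefiniteness.

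Apply the lower bound in (3) to linear combinations of the $\Lambda_t(y+\Gamma_C,\Gamma')$, and use (8). The input $\Gamma_C$ contributes $\mathcal M_y(C)$. The input $\Gamma'$ contributes at least $b^{-4}\mathcal M_y(I)$, because $\|Q^{-1/2}D\|\le b^2$. Therefore
$$C\succeq\mathcal M_y(C+b^{-4}I).\tag{11}$$
Thus Lemma 3 applies to $\mathcal M_y$, however unstable the sampled dynamics are.

### F. Reconstruction

Call a closed subspace $\mathcal S\subseteq\mathcal K$ *self-contained* if $\Lambda^P_t(W\chi)\in\mathcal S$ for every $t$, every bounded sequence $\chi$ in $\mathcal S$, and every bounded $P\succeq0$.

**Lemma 7.** There is $\delta>0$ with the following property. If $\mathcal K'$ contains every $\bar\varphi_t$, and $\mathcal S$ is self-contained and $\delta$-regular in $\mathcal K'$, then $\mathcal S$ contains every $\bar\varphi_t$.

*Proof.* Write $\bar\varphi_t=\chi_t+e_t$ with $\chi_t\in\mathcal S$ and $e_t\perp\mathcal S$. Let $G=\operatorname{Gram}e$ and $\nu^2=\sup_tG_{tt}\le1$. Define
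$$d_t(v)\triangleq\Lambda^C_t(W\chi+v)-\Lambda^{C+G}_t(W\chi),$$
so that $\mathbb Ed_t(\Gamma_G)=0$. By (8), $d_t(We)$ differs from $\bar\varphi_t$ by an element of $\mathcal S$. Its projection on $\mathcal S^\perp$ is therefore $e_t$, and $G\preceq\operatorname{Gram}d(We)$.

By (6), $\|d_t(We)\pm d_s(We)\|$ differs by $O(\delta\nu)$ from the root mean square of $\|d_t(\Gamma_G)\pm d_s(\Gamma_G)\|$. The latter is $O(\nu)$ by (7). Polarization then gives, entrywise,
$$\operatorname{Gram}d(We)=\mathbb E\operatorname{Gram}d(\Gamma_G)+O(\delta\nu^2).$$
The upper bound in (3) gives
$$\mathbb E\operatorname{Gram}d(\Gamma_G)\preceq\mathbb E\,\mathcal M_{W\chi+\Gamma_G}(G).$$
Finally, $y=W\chi+We$. Combining (6) with the bound on the Jacobians gives
$$\big|\mathbb E\,m_{tsuv}(W\chi+\Gamma_G)-m_{tsuv}(y)\big|=O\big(\min\{\delta,\theta^{t-u+s-v}\}\big)=O\big(\sqrt\delta\,\theta^{(t-u+s-v)/2}\big).$$
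Together these show that $G\preceq\mathcal M_y(G)+E$ with $\sup|E_{ts}|=O(\sqrt\delta\,\nu^2)$. For small $\delta$, (11) and Lemma 3 give $G=0$. ∎

*Proof of Theorem 1.* Let $\mathcal K'$ be the closed span of all features computed by programs from finitely many $y_t$ and columns $\omega_j$. By (8), it contains every $\bar\varphi_t$. Take $\delta$ from Lemma 7, and then $\psi$ and $\eta_0$ from Lemma 5.

Some program computes $\psi$ to within $\eta_0/2$ from finitely many columns $\omega$ and from $(y_t)_{t\in\mathcal T}$, with $\mathcal T$ finite and nonempty. Assign distinct unused columns $\omega_{j(t)}$ to the times $t\in\mathcal T$, and set
$$Y_t\triangleq y_t+\tau\omega_{j(t)}.$$
Programs are Lipschitz on $\mathcal V$. So for a small rational $\tau>0$, the same program with input $Y$ computes $\psi$ to within $\eta_0$.

Let $\mathcal S\subseteq\mathcal K'$ be the closed span of all features computed from $Y$ and from the columns $\omega$ other than the $\omega_{j(t)}$. It is self-contained, and it is $\delta$-regular by Lemma 5. By Lemma 7, it contains every $\bar\varphi_t$.

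We claim that $\mathcal S$ has cost zero. Otherwise (★) holds for some orthonormal family in $\mathcal S$ and some $\rho''>0$. Choose a rational $\eta\in(0,1)$ with $3|\mathcal T|\eta<\rho''$. There is a program with input $Y$, not using the columns $\omega_{j(t)}$, whose queries approximate both that family and $(\bar\varphi_t)_{t\in\mathcal T}$ as closely as we wish. We can thus arrange that each $y_t=W\bar\varphi_t$, $t\in\mathcal T$, is within $\eta\tau/2$ of an answer.

Now replace the $y_t$ by close enough vectors $\hat y_t$ generated without any column $\omega$. For all large $n$, (5) holds and the innovation matrix lies in a test of level $\rho''$. This contradicts (E4) and proves the claim.

The map $F^C\triangleq\mathbb EF(\cdot+\Gamma_C,\Gamma')$ is tame and 1-Lipschitz. At $\Gamma_{\operatorname{Gram}\bar\varphi}$ it has mean $\bar F(\operatorname{Gram}\bar\varphi+C)$. It deviates from this mean by more than $\varepsilon/2$ in a given direction with probability at most $e^{-\varepsilon^2n/8}$. Express the $\bar\varphi_t$ of the window in an orthonormal basis of their span. Cost zero then gives
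$$|F^C(y)-\bar F(\operatorname{Gram}\bar\varphi+C)|\le\varepsilon/2,$$
which contradicts (9). This proves (2).

Finally, let $x_0$ be non-random. For each mode $i$, add a mode $i'$ with the constant maps $h_{i'}\equiv h_i(x_0)$ and $f(i',\cdot)\equiv f(i,x_0)$. Assumption 1 still holds, with $b+b^2$ in place of $b$. Run the enlarged system for $T$ steps with new noise, then apply mode $i_0'$, and then $i_1,i_2,\dots$. From time $T$ on, it reproduces the original errors, noises, and kernel values. The second claim follows from (2) after adjusting $c$ and $T$. ∎

## IV. Probabilistic Invariance and Safety Controller Design

The following theorem is a counterpart of [1, Theorem 1] for a function drawn once. It uses the nonlinear mean and the state-dependent variance directly, so it applies to a given posterior and to controllers designed from the data. The factor $n/(1-p)$ in [1] is replaced by $n$.

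**Theorem 2.** Let Assumption 1 hold, let $\varepsilon>0$, and let $V:\mathbb R^n\to\mathbb R$ be $b$-Lipschitz with $V(0)\le b$. Suppose that one of the following conditions holds for all $z=(i,x)$.

- (a) $V\le\max\{V(x),1\}-\varepsilon$ on $h_i(x)\oplus\mathcal E\big(0,n(\Sigma(z)+Q)\big)$.
- (b) $V(x)=(x^TS^{-1}x)^{1/2}$ with $S\succ0$, and
$$\Big[\Big(V(h_i(x))+\sqrt{\operatorname{tr}S^{-1}\Sigma(z)}\Big)^2+\operatorname{tr}S^{-1}Q\Big]^{1/2}\le\max\{V(x),1\}-\varepsilon.$$

There are $c>0$ and $n_0$, depending only on $b,\theta,\varepsilon$, such that for $n\ge n_0$, $|\mathcal I|\le e^{cn}$, and non-random $x_0\in Z\triangleq\{V\le1\}$,
$$\mathbb E\Big[\sup_{k\ge0}\Pr(x_k\notin Z\mid\mathcal F_0)\Big]\le e^{-cn}.$$

*Proof.* Call events $\mathcal A_k$ *rare* if $\mathbb E\sup_k\Pr(\mathcal A_k\mid\mathcal F_0)$ is exponentially small in $n$, at a rate depending only on $b,\theta,\varepsilon$. We first show that violations of
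$$V(x_{k+1})\le\max\{V(x_k),1\}-\varepsilon/2\tag{12}$$
are rare.

Under (a), apply Theorem 1 with $q=1$ to the $2b$-Lipschitz functions
$$F_\lambda\triangleq\operatorname{dist}\big(D\gamma+Q^{1/2}\xi,\ \mathcal E(0,n(\lambda DD^T+Q))\big),$$
for $\lambda$ in a fine finite grid of $[0,1]$ containing 0. Let $\lambda$ be the largest grid point not exceeding $\kappa_k\triangleq\kappa(z_k,z_k)$. Then $\bar F_\lambda(\kappa_k)\le b(\sqrt{\kappa_k}-\sqrt\lambda)+O(n^{-1/2})$. Outside rare events, $x_{k+1}$ is therefore within $\varepsilon/(2b)$ of the set in (a), which gives (12).

Under (b), Theorem 1 gives $V(D\gamma_k)\le\sqrt{\operatorname{tr}S^{-1}\Sigma(z_k)}+\varepsilon/4$ outside rare events. Concentration conditional on $\mathcal F_k$ gives, again outside rare events,
$$V(x_{k+1})\le\big[V(h_{i_k}(x_k)+D\gamma_k)^2+\operatorname{tr}S^{-1}Q\big]^{1/2}+\varepsilon/4.$$
The triangle inequality now gives (12).

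Let $\ell=\lceil2b(1+R)/\varepsilon\rceil$. If $|x_{k-\ell}|\le R$ and (12) holds for the next $\ell$ steps, then $x_k\in Z$. For $k<\ell$, start from $x_0\in Z$ instead. Lemma 1(iii) and a union bound complete the proof. ∎

We now turn to design for the prior model $\mu=Ax+Bu$ with fixed hyperparameters. Working with the prior removes all conditions on the posterior mean, at the price of a guarantee that holds for most data sets.

**Theorem 3.** Let Assumption 1(b) hold, and let the prior kernel satisfy $\kappa(z,z)\le1$ and $\operatorname{Var}[f_1(z)-f_1(z')]\le b^2\|z-z'\|_2^2/n$ for $z=(x,u)$. Let $\varepsilon\in(0,1)$. Suppose that non-random $\eta\in(0,1)$, $r\ge0$, $S$, and $M$ satisfy
$$\begin{gathered}\begin{bmatrix}S&(AS+BM)^T\\AS+BM&\eta S\end{bmatrix}\succeq0,\qquad\beta_j^TS\beta_j\le1,\qquad\begin{bmatrix}S&M^T\zeta_j\\\zeta_j^TM&1\end{bmatrix}\succeq0\quad\forall j,\\[4pt]\operatorname{tr}S^{-1}\bar K\le r^2,\qquad\operatorname{tr}S^{-1}Q\le(1-\varepsilon)^2-(\sqrt\eta+r)^2,\\[4pt]\frac n{b^2}I\preceq S\preceq nb^2I,\qquad\begin{bmatrix}S&M^T\\M&nb^2I\end{bmatrix}\succeq0.\end{gathered}\tag{13}$$
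Let $u_k=Lx_k$ with $L=MS^{-1}$, fix $x_0\in\mathcal E(0,S)$, and let $\mathcal D$ be any data collected from the system before time 0. There are $c>0$ and $n_0$, depending only on $b$ and $\varepsilon$, such that for $n\ge n_0$, with probability at least $1-e^{-cn}$ over $\mathcal D$,
$$\Pr(x_k\in X,\ u_k\in U\mid\mathcal D)\ge1-e^{-cn}\qquad\forall k\ge0.$$

*Proof.* Let $V(x)=(x^TS^{-1}x)^{1/2}$. As in [1], Schur complements in the first line of (13) give $V((A+BL)x)\le\sqrt\eta\,V(x)$, $\mathcal E(0,S)\subseteq X$, and $L\mathcal E(0,S)\subseteq U$. The third line gives $|x|/b\le V(x)\le b|x|$ and $\|L\|\le b^2$. So Assumption 1 holds with $\theta=1-\varepsilon$ and a constant that depends only on $b$.

With $v=\max\{V(x),1\}$, the second line bounds the left side of condition (b) in Theorem 2 by $(1-\varepsilon)v\le v-\varepsilon$. Include $\mathcal D$ in $\mathcal F_0$. Theorem 2 then gives $\mathbb E\sup_k\Pr(x_k\notin\mathcal E(0,S)\mid\mathcal D)\le e^{-c'n}$, and Markov's inequality proves the claim with $c=c'/2$. ∎

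For fixed $\eta$ and $r$, (13) is a semidefinite program. Its second line replaces the constraint
$$S\succeq\frac2{(1-\sqrt\eta)^2}\Big(\phi I+\frac n{1-p}(\bar K+Q)\Big)$$
of [1], where $\phi$ bounds the squared norm of the nonlinear part of the posterior mean. That constraint implies $\operatorname{tr}S^{-1}(\bar K+Q)\le(1-\sqrt\eta)^2/2$. It therefore implies the second line of (13), with $r^2=\operatorname{tr}S^{-1}\bar K$ and $\varepsilon=(1-2^{-1/2})(1-\sqrt\eta)$. Neither $\phi$ nor $1/(1-p)$ appears in (13).

## V. Examples

### A. Comparison with Uniform Error Bounds

Let $h\equiv0$, $D=Q=I$, and $\kappa(x,x')=\exp(-|x-x'|^2/\lambda^2)$ with $\lambda\in(0,1)$ fixed. For large $n$, Theorem 2(b) certifies the ball $|x|\le r$ for any fixed $r>\sqrt2$. This threshold is exact, since $|x_k|\to\sqrt2$ in probability as $n\to\infty$, for $k\ge1$, by Theorem 1.

The unit ball contains $\lambda^{-n}$ points at mutual distance at least $\lambda$. By Sudakov's inequality [22] and concentration, $\sup_{|x|\le1}|f(x)|\ge c_0\sqrt{\log(1/\lambda)}$ with probability tending to one, for an absolute $c_0>0$. A certificate that covers the largest error in the ball needs at least this radius. It therefore loses a factor that is unbounded as $\lambda\to0$.

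### B. A Bounded Mean Is Not Enough

The analysis in [1] uses only a bound on the nonlinear part of the mean. Such a bound cannot replace contraction in Theorem 1.

Choose $N=\lceil e^n\rceil$ points $p_j$ in the ball $|x|\le12$ at mutual distance at least 4, and set $p_{N+1}=p_1$. Let $s_j(x)=\min\{1,(2-|x-p_j|)_+\}$, and define
$$\kappa(x,x')=\sum_js_j(x)s_j(x'),\qquad h_0=\sum_js_jp_j,\qquad h_1=\sum_js_jp_{j+1}.$$
Take $D=Q^{1/2}=I/8$ and $x_0=p_1$. Both maps are bounded and Lipschitz, and every part of Assumption 1 except (c) holds.

The $f(p_j)$ are independent standard Gaussian vectors. We have $\Pr(|\Gamma|\ge2)=e^{-(3-\log4)n/2+o(n)}$ with $(3-\log4)/2<1$, and $\Pr(|\Gamma|>3)\le e^{-2n}$. So with probability tending to one, $2\le\max_j|f(p_j)|\le3$ and the first $N$ noises have norm at most 3. Each step then lands within $3/4$ of the intended point. A supervisor can use mode 1 until the maximizing point is reached, and mode 0 afterwards. This gives $|\gamma_N|\ge2$, although the predicted value is 1.

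### C. The Number of Modes Must Be Limited

Take $\lceil e^{\alpha n}\rceil$ modes and $\kappa((i,x),(j,x'))=\mathbf 1_{i=j}$. Let $q=1$, and let $F$ be the first coordinate of $\gamma$ divided by $\sqrt n$. If the supervisor chooses the mode that maximizes $F$, then $\Delta_k\to\sqrt{2\alpha}$ in probability. Hence $c\le\varepsilon^2/2$ in Theorem 1, and its allowance for $\log|\mathcal I|$ has the largest possible order in $n$.

## VI. Conclusion

For a shared Lipschitz kernel, nondegenerate noise, and contracting mean dynamics, a high-dimensional GPSSM stays calibrated along its own trajectories at all times. Its pointwise variance therefore certifies probabilistic invariance without inflation. As in [1], the guarantee holds at each time, and is not a guarantee for the whole infinite trajectory at once.

Three questions remain open. First, our compactness argument gives no values for $c$ and $T$, so it does not certify a specific low-dimensional system such as the quadrotor in [1]. Second, Theorem 1 controls statistics at the scale $\sqrt n$, and constraints of order one on single coordinates would need a finer analysis. Third, we have not treated kernels that differ between coordinates.
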